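# A Better-than-3/2 Approximation Algorithm for the Metric Multiple Depot Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of depots is part of the input, the best approximation ratio in the literature for the Multiple Depot Travelling Salesman Problem is $1+1/\sqrt2$, while Christofides' algorithm achieves $3/2$ for one depot. This paper closes that gap. We assume that the costs are symmetric and satisfy the triangle inequality, that every salesman returns to his own depot, and that salesmen may stay idle. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time $(3/2+\varepsilon)$-approximation algorithm for any number of depots. Combined with the single depot algorithm of Karlin, Klein and Oveis Gharan, it achieves the ratio $3/2-10^{-111}$. The degree of the polynomial is very large, but it does not depend on the number of depots.

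**Keywords.** Multiple Depot Routing, Travelling Salesman Problem, LP Relaxation, Approximation Algorithm.

## I. INTRODUCTION

An instance of the metric Multiple Depot Travelling Salesman Problem (MDTSP) consists of $k$ depots and $n$ destinations, with nonnegative rational costs that are symmetric and satisfy the triangle inequality. The task is to choose tours such that (1) each tour starts and ends at the same depot, (2) every destination is visited, and (3) the total cost is minimum. A depot need not be used.

Rathinam and Sengupta [13] sought to carry single depot guarantees over to routing with many depots. We show that this can be done for the guarantee of Christofides [5] and Serdyukov [15]: MDTSP has a polynomial-time approximation ratio below $3/2$ for arbitrary $k$.

Doubling a spanning forest gives the ratio 2 [14], and the direct extension of Christofides' algorithm gives $2-1/k$ [19]. Ratios of about $3/2$ are known when the running time may be exponential in $k$ (Xu and Rodrigues [18], Traub et al. [17], Deppert et al. [7], Zhao, Su and Xiao [21]). For arbitrary $k$, Zhao, Liu and Xiao [20] recently obtained $1+1/\sqrt2\approx1.707$, and Dahlmeier et al. [6] obtained $3/2$ for metrics of unweighted graphs. One obstacle is that the natural LP relaxation has integrality ratio 2 [7].

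The report [13] treats the variant in which each salesman ends at a distinct terminal. It proposes to split a Lagrangian relaxation into single depot relaxations. We follow this plan with a different decomposition. We do not use Proposition VI.1 of [13], because its proof restricts the inner minimization of a max-min problem, which can raise the value. For the terminal variant we obtain only a bound with an additive term, with idle salesmen allowed (Corollary IV.1).

The closest work in technique is Alimi's algorithm for the prize-collecting TSP [1]. From it we take the growth process of Goemans and Williamson [10] with reduced budgets, the copies of tree edges chosen by merger order, discounts for the parity correction, and the final combination with threshold rounding. In [1] each vertex has its own penalty. We need penalties on nested sets, due in full if any vertex of the set is missed. The separation of dense from sparse regions follows an idea of Bartal, Gottlieb and Krauthgamer [2] for doubling metrics, carried out here in arbitrary metrics. Sparse regions are treated with net hierarchies as in Talwar [16].

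### A. Our approach

We first cut the instance into pieces and a sparse remainder, at a negligible loss. The remainder is solved almost exactly. Each piece has a set of roots that can be treated as a single depot.

An optimal solution of a piece may still serve many groups of destinations from other depots. We therefore let the single depot relaxation buy complete solutions for the sets of a laminar family. A dual ascent finds a family for which the relaxation costs essentially no more than the optimum and the cuts of the purchased sets are almost tight. Finally, we round such a solution by a tree and a parity correction, losing a factor of at most $3/2$.

## II. PROBLEM FORMULATION

Let $P$ be the set of destinations and $c$ the cost function. Write $\operatorname{mst}(Y)$ for the cost of a minimum spanning tree of $Y$, and $B(v,t)$ for a closed ball. We often use that $\operatorname{mst}(Y)$ is at most twice the length of any connected graph containing $Y$. The constant $\varepsilon>0$ is small, with $1/(3\varepsilon)$ an integer. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

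Besides ordinary edges, we allow a *depot edge* between any $u,v\in P$, possibly equal. Its cost is $\min_d\,(c_{ud}+c_{dv})$ over all depots $d$, and its *length* is $c_{uv}$. Moving an end of an edge of either kind by distance $t$ raises its cost by at most $t$.

For $R\subseteq A\subseteq P$, an *$R$-cover* of $A$ is a multigraph on $A$ such that

- i. every vertex outside $R$ has even degree, and
- ii. every component contains a depot edge or a vertex of $R$.

Let $\operatorname{opt}(A,R)$ be its minimum cost. For $R=\emptyset$ we speak of a *cover* and write $\operatorname{opt}(A)$. Euler tours and shortcuts show that $\operatorname{opt}(P)$ is the optimum of MDTSP. They also show that vertices outside $R$ can be dropped from an $R$-cover at no cost. Put $M=\operatorname{mst}(P)+\operatorname{opt}(P)$.

**Lemma II.1:** Let $1\le\alpha\le2$. Suppose that for every small fixed $\varepsilon$ a cover of cost at most $\alpha\operatorname{opt}(P)+O(\varepsilon)M$ can be found in polynomial time whenever $|P|\le n$ and all distances between destinations lie in $(1,n/\varepsilon]$. Then MDTSP has an $(\alpha+\varepsilon')$-approximation algorithm for every fixed $\varepsilon'>0$.

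*Proof:* We use the clustering theorem of Bateni, Hajiaghayi and Marx [3]. Given a weighted graph with vertex potentials $\phi\ge0$, it finds in polynomial time a subgraph $Z$ of length at most $2\sum\phi$ with the following property. For every subgraph $H$ there is a vertex set of potential at most the length of $H$, such that two vertices outside this set that are connected in $H$ are connected in $Z$.

Take a cheapest forest joining every destination to a depot. It costs at most $\operatorname{opt}(P)$. Contract each tree, give it the potential $c(\text{tree})/\sqrt\varepsilon$, and apply the theorem. The components of $Z$ partition $P$ into sets $P_i$ with $\sum\operatorname{mst}(P_i)=O(\operatorname{opt}(P)/\sqrt\varepsilon)$.

Let $H$ be an optimal cover. The exceptional trees cost at most $\sqrt\varepsilon\operatorname{opt}(P)$ in total. Shortcut their destinations out of $H$, and serve them by doubling these trees. This shows $\sum\operatorname{opt}(P_i)\le(1+2\sqrt\varepsilon)\operatorname{opt}(P)$.

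In each $P_i$ keep a maximal subset with pairwise distances above $\varepsilon\operatorname{mst}(P_i)/n$, rescale, and apply the hypothesis. Attach the other points by doubled edges, at cost at most $2\varepsilon\operatorname{mst}(P_i)$. The total is at most $(\alpha+O(\sqrt\varepsilon))\operatorname{opt}(P)$. ∎

From now on the distances lie in $(1,n/\varepsilon]$. A set $Y$ is *$b$-sparse* if
$$\operatorname{mst}(Y\cap B(v,t))\le bt\quad\text{for all }v\in Y,\ t>0.\tag{1}$$

For $\emptyset\ne R\subseteq A$, let $m(A,R)$ be the cost of a cheapest forest on $A$ joining every point to $R$. The pair $(A,R)$ is a *piece* of scale $\Delta$ if

- i. every point of $A$ is within $6\Delta$ of $R$, and $R$ has a spanning tree with edges of length at most $13\Delta$;
- ii. $m(A,R)\ge\Delta|R|/(4\varepsilon^2)$;
- iii. every $Y\subseteq A$ satisfies (1) for $t\le\Delta/b$.

Here $b$ is a constant that depends only on $\varepsilon$. The next two propositions are proved in the appendix.

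**Proposition II.1:** In polynomial time one can compute $O_\varepsilon(1)$ decompositions. Each consists of pieces $(A_j,R_j)$ and a $b$-sparse set $Y_\infty$. With $m_j=m(A_j,R_j)$, the following hold.

1. In each decomposition, $R_j$-covers of the sets $A_j$ and a cover of $Y_\infty$ can be combined into a cover of $P$ at extra cost $O(\varepsilon)\sum m_j$.
2. In at least one decomposition, $\sum m_j=O(M)$ and
$$\operatorname{opt}(Y_\infty)+\sum_j\operatorname{opt}(A_j,R_j)\le\operatorname{opt}(P)+O(\varepsilon)M.$$

A multigraph is *in* a graph $G$ if each of its edges is a loop or joins two neighbours of $G$.

**Proposition II.2:** For $A\subseteq P$ one can construct in polynomial time a graph $G$ on $A$ with two properties.

1. For every $R\subseteq A$, some $R$-cover in $G$ costs at most $(1+16\varepsilon)\operatorname{opt}(A,R)$.
2. For fixed $b'$, a cheapest cover in $G[Y]$ of any $b'$-sparse set $Y\subseteq A$ can be computed in polynomial time.

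## III. THE RELAXATION OF A PIECE AND ITS DUAL

Fix a piece $(A,R)$ and its graph $G$. Let $T$ be a forest of cost $m=m(A,R)$ joining $A$ to $R$. All distances in $A$ are at most $13\Delta|R|\le m$.

We first add roots. While some non-root vertex has a subtree of length above $\Delta/\varepsilon$, make a lowest such vertex a root and disregard its subtree. This gives $R^+\supseteq R$ with at most $\varepsilon m/\Delta$ new roots, and every component of $T-R^+$ has length at most $\Delta/\varepsilon$. Joining each new root to $R$ by one or two edges turns an $R^+$-cover into an $R$-cover at cost at most $12\varepsilon m$.

Contract $R^+$ to a vertex $r$ and put $V=A\setminus R^+$. We may assume $V\ne\emptyset$. For $U\subseteq V$, let $\delta(U)$ be the set of ordinary edges leaving $U$, and let $d_H(U)$ be the number of edges of a multigraph $H$ leaving $U$. Define
$$x^0=2\varepsilon\chi^T,\qquad a(U)=2-x^0(\delta(U)),$$
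and call $U$ *small* if $a(U)>0$. A small set is a union of fewer than $1/\varepsilon$ subtrees of $T-R^+$. Hence $\operatorname{mst}(U\cap B(v,t))\le(2/\varepsilon)(\Delta/\varepsilon+t)$. Together with property iii of a piece, this makes $U$ $b'$-sparse for some $b'=O_\varepsilon(1)$.

Put $\theta=\varepsilon m/n$. For $Y\subseteq V$, let $h(Y)$ be $\theta|Y|$ plus the cost of a cheapest cover of $Y$ in $G[Y]$. The function $h$ is subadditive on disjoint sets, and it can be computed on small sets.

For a laminar family $\mathcal S$ of small sets, consider the program $LP(\mathcal S)$:
$$\min\ c(x)+\sum_{S\in\mathcal S}h(S)f_S\quad\text{s.t.}\quad x(\delta(U))+2\sum_{S\ni v}f_S\ge a(U)\ \ (v\in U\subseteq V),\quad x,f\ge0.$$
Its dual has variables $\pi_{U,v}\ge0$. With $\pi_U=\sum_v\pi_{U,v}$, it maximizes $\sum_Ua(U)\pi_U$ subject to
$$\sum_{U:\,e\in\delta(U)}\pi_U\le c_e\quad\text{for every edge }e,\tag{2}$$
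$$2\sum_{v\in S}\sum_U\pi_{U,v}\le h(S)\quad\text{for every }S\in\mathcal S.\tag{3}$$
The primal constraints can be separated by minimum cuts, so both programs can be solved in polynomial time [11]. Since $T$ crosses every set, (2) implies $\sum\pi_U\le m$.

For an arbitrary family, $LP(\mathcal S)$ need not be a lower bound. The next proposition finds a family for which it almost is.

**Proposition III.1:** In polynomial time one can find a laminar family $\mathcal S$ of small sets, numbers $f_S>0$ and a vector $x\ge0$ with the following properties. Here $z_v=\sum_{S\ni v}f_S\le1$, $\eta_v=1-z_v$ and $\sigma=\varepsilon/n^2$.

- i. Every $S\in\mathcal S$ has an *own* vertex, that is, one lying in no smaller member. Write $z_S,\eta_S$ for the values at such a vertex.
- ii. $x(\delta(U))\ge2\eta_v$ for all $v\in U\subseteq V$.
- iii. $x(\delta(S))\le2\eta_S+\sigma$ for all $S\in\mathcal S$.
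- iv. $C_{lp}:=c(x)+\sum f_Sh(S)\le(1+16\varepsilon)\operatorname{opt}(A,R)+O(\varepsilon m)$.

*Proof:* We maintain weights $\pi_U$, initially zero, supported on a laminar family of small sets. They satisfy (2) and
$$2\pi[Y]\le h(Y)\quad\text{for all }Y\subseteq V,\qquad\text{where }\pi[Y]=\sum_{U\subseteq Y}\pi_U.\tag{4}$$
Call $U$ *firm* if $\pi_U\ge\theta/(8n)$. The other sets have total weight at most $\theta/4$.

*Two consequences of (4).* Let $H$ be a cover of $Y$ in $G[Y]$, or let $Y=V$ and $H$ be an $R$-cover of $A$ in $G$. Let $\mathcal U$ be any collection of support sets inside $Y$, and let $U_1,\dots,U_q$ be the maximal members of $\mathcal U$ that $H$ does not cross. Each $H[U_i]$ is a cover, so $2\pi[U_i]\le c(H[U_i])+\theta|U_i|$. A member of $\mathcal U$ contained in no $U_i$ is crossed at least twice, by edges lying inside no $U_i$. By (2),
$$2\sum_{U\in\mathcal U}\pi_U\le c(H)+\theta\,|U_1\cup\dots\cup U_q|.\tag{5}$$

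First take the $R$-cover of Proposition II.2 and all support sets. This shows that the dual objective is at most $(1+16\varepsilon)\operatorname{opt}(A,R)+\varepsilon m$.

Next take the cover defining $h(Y)$ and the firm sets inside $Y$. This shows:

(∗) Either $2\pi[Y]\le h(Y)-\theta/2$, or $Y$ is a disjoint union of firm sets $U_i$ with $\sum h(U_i)\le h(Y)$.

*One ascent step.* Let $\mathcal S$ be the family of firm sets. We can split each $\pi_U$ into parts $\pi_{U,v}$ satisfying (3). Indeed, this is a maximum flow problem with laminar capacities. Its cut condition is $2\pi[\bigcup S_i]\le\sum h(S_i)$ for disjoint $S_i\in\mathcal S$, which follows from (4) and subadditivity.

Compute an optimal dual solution $\pi^*$ of $LP(\mathcal S)$. Stop if its value exceeds that of $\pi$ by at most $\xi=\sigma\theta/(8n)$.

Otherwise put $\gamma=\theta/(12nm)$ and $\mu=\gamma\xi/(4N)$, where $N$ is a polynomial bound on the total number of nonzero entries of $\pi$ and $\pi^*$. Round the entries of $(1-\gamma)\pi$ and of $\gamma\pi^*$ down to multiples of $\mu$. Their sum satisfies (2) and (3), and its value exceeds that of $\pi$ by at least $\gamma\xi/2$. View both as multisets of pairs $(U,v)$ of weight $\mu$. We insert the pairs of the second into the first one at a time, keeping the first laminar.

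To insert $(W,v)$, choose a pair $(U,u)$ with $U$ minimal among the sets crossing $W$. If $u\notin W$ and $v\notin U$, replace the two pairs by $(U\setminus W,u)$ and $(W\setminus U,v)$. Otherwise one of $u,v$ lies in $U\cap W$. Pair it with $U\cap W$, and pair the other with $U\cup W$. This preserves (2) and (3) and does not lower the objective.

By minimality of $U$, the new subset of $U$ crosses no member of the family. The other new set crosses only members that crossed $W$, and it does not cross $U$. We continue with that set, so the insertion ends after at most $2n$ replacements. After all insertions we discard the sets that are not small, which does not lower the objective.

The total weight added to sets is at most $(2n+1)\gamma m\le\theta/4$. So (4) survives for every $Y$ in the first case of (∗). In the second case it follows from (3) for the sets $U_i$.

The objective is at most $2m$, and $m/\mu$ is polynomially bounded. Hence the ascent stops in polynomial time.

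*The primal solution.* Let $(x,f)$ be optimal for the last $LP(\mathcal S)$, and replace $x$ by $x+x^0$. This gives ii and iv. We have $z_v\le1$, for otherwise $f$ could be lowered on the smallest support set containing $v$.

The duality gap to $\pi$ is at most $\xi$. So for each firm $S$, some constraint $(S,v)$ has slack at most $\xi/\pi_S\le\sigma$. Thus $x(\delta(S))\le2\max_{v\in S}\eta_v+\sigma$.

Discard the sets with $f_S=0$. If a set is the union of its children, subtract the least of their values from each child, add it to the set, and discard again. This preserves $z$ and does not raise the cost. Repeating it gives i and iii. ∎

## IV. APPROXIMATION ALGORITHM FOR MDTSP

Algorithm *approx* applies Lemma II.1 and tries every decomposition of Proposition II.1. It covers $Y_\infty$ by Proposition II.2, treats each piece by the steps below, and returns the cheapest combined cover.

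**i. Relaxation.** Compute $\mathcal S,f,x$ by Proposition III.1, and put
$$g(S)=\tfrac14(3-z_S)\,h(S)\ \ge\ \tfrac12h(S).$$
Regard $\top=V\cup\{r\}$ as the parent of the maximal sets, with $\eta_\top=\eta_r=1$.

**ii. Growth.** Every vertex has a *load* $\ell(v)$, initially 0. Run one phase for each $S\in\mathcal S\cup\{\top\}$, children first. The initial *clusters* of phase $S$ are its own vertices, with infinite budgets, and its children $S'$, with the budgets $\beta_{S'}$ defined below.

A cluster not containing $r$ is *active* if its budget is positive, and *dead* otherwise. The cluster containing $r$ is neither. An active cluster spends its budget, and raises the loads of its vertices, at unit rate. When $\ell(u)+\ell(v)=c_{uv}$ for $u,v$ in different clusters of the phase, *record* $uv$, merge the clusters and pool their budgets. Phase $S\ne\top$ ends when $S$ is one cluster. Phase $\top$ ends when no cluster is active.

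Let $y_C$ be the time for which cluster $C$ is active, and let $y(S)$ be the sum of these times in phase $S$. For $S\ne\top$, let $\tau_S$ be the duration of the phase, and define
$$t(S)=\sum_{\text{children }S'}L(S')+2y(S)-2\tau_S,\qquad L(S)=\min\{t(S),g(S)\},$$
$$\beta_S=\tfrac12(g(S)-L(S)),\qquad\kappa_S=\tfrac12(t(S)-L(S)),\qquad w_S=\tau_S+\kappa_S.$$
Lower all loads in $S$ by $w_S$, and call the resulting values $\ell_S(v)$. They are nonpositive. Put $\tau_\top=\kappa_\top=w_\top=0$, and define $L(\top)$ so that every $S$, including $\top$, satisfies
$$L(S)=\sum_{\text{children }S'}L(S')+2y(S)-2w_S.\tag{6}$$

**iii. Pruning.** Let $F$ be the tree of recorded edges containing $r$. While a dead cluster $C$ of any phase has $d_F(C)=1$, delete its vertices from $F$.

Call $S\in\mathcal S$ *missed* if $F$ now avoids it. If $d_F(S)=2$, let $u,v\in S$ be the ends of the two leaving edges, and let $\Pi_S$ be the path between them in $F$. Call such a set *bypassed* if
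$$\kappa_S>0\quad\text{and}\quad c(\Pi_S)+\ell_S(u)+\ell_S(v)\le0.$$
The maximal sets that are missed or bypassed are *out*. In each bypassed out set, delete from $F$ the vertices off $\Pi_S$.

Sets and vertices contained in no out set are *kept*. Every kept vertex lies in $F$, since an own vertex of $S$ is lost only together with all of $S$.

**iv. Parity correction.** For every out set $S$, add two *hubs* $S^1,S^2$ joined by an edge of cost 0. For every edge whose ends are not in the same out set, add all copies in which one or both ends are moved to a hub of their out set. Moving the end $v\in S$ adds
$$q_S(v)=\tfrac12L(S)-\tfrac14h(S)-\ell_S(v)$$
to the cost. Find a cheapest edge set $J$ in which every hub has degree one and the other odd vertices are exactly those of $F$.

**v. Completion.** Return the moved ends of $J$ to their places, and add $F$. For an out set with $S^1S^2\in J$, drop this edge and add the cover defining $h(S)$.

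Every other out set $S$ has two moved ends $u,v\in S$, possibly equal. Take the recorded tree of $S$ with two formal leaving edges at $u$ and $v$. As in step iii, delete dead clusters with one leaving edge, using the phases of $S$ and its descendants. Call the remaining tree $F_{uv}$. There are two ways to serve $S$.

- *Closed:* add the cover of $S$ and the $u$–$v$ path of $F_{uv}$.
- *Open:* add this path once, the other edges of $F_{uv}$ twice, and the covers of the maximal members of $\mathcal S$ in $S$ that $F_{uv}$ avoids.

Choose the cheaper way. Then, in each component containing neither $r$ nor a depot edge, switch to closed the open set whose switch costs least.

**vi. A second solution.** Put $\varepsilon_0=10^{-36}$ and $\zeta=\varepsilon_0/3$. For a threshold $\omega\in[\zeta/2,\zeta]$, take the covers of the maximal sets with $z_S>\omega$. Visit $r$ and the other vertices by the tour of Karlin, Klein and Oveis Gharan [12] in the shortest path metric. Try all $O(n)$ distinct outcomes. Return the cheapest of these and the result of step v, converted to an $R$-cover.

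Our main result is the following.

**Theorem IV.1:** For metric MDTSP with any number of depots and idle salesmen allowed, and for every fixed $\varepsilon'>0$, algorithm *approx* without step vi is a deterministic polynomial-time $(3/2+\varepsilon')$-approximation algorithm if $\varepsilon$ is small enough. With step vi and a small enough absolute constant $\varepsilon$, its ratio is at most $3/2-10^{-111}$.

**Corollary IV.1:** Consider the metric problem of [13], in which $k$ salesmen end at $k$ distinct, freely assigned terminals, but allow a salesman to visit no destination. Let $C_{opt}$ be its optimum, and let $C_{as}$ be the cost of a cheapest assignment of depots to terminals. Paths of total cost at most $\frac32C_{opt}+\frac52C_{as}$ can be found in polynomial time.

*Proof:* The optimal paths and the assignment form closed walks through depots. So MDTSP has optimum at most $C_{opt}+C_{as}$. Apply Theorem IV.1, send each salesman on to his assigned terminal, and shortcut. ∎

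## V. PROOFS

The work lies in the following bound for one piece.

**Theorem V.1:** Steps i–v produce in polynomial time an $R^+$-cover of cost at most
$$\tfrac32C_{lp}-\tfrac12\sum_{S\in\mathcal S}z_Sf_Sh(S)+O(\varepsilon m).$$

For an edge vector $p\ge0$, define recursively
$$\lambda_S(p)=\sum_{\text{children }S'}\lambda_{S'}(p)+\sum_{C\text{ in phase }S}y_C\,p(\delta(C))-w_S\,p(\delta(S)).$$
An edge never carries more load than its cost while its ends are in different clusters. Writing $p[S]$ for the part of $p$ inside $S$, we therefore have
$$\lambda_S(p)\le c(p[S])+\sum_{uv\in\delta(S),\,u\in S}p_{uv}\,\ell_S(u).\tag{7}$$
Equality holds if $p[S]$ uses only recorded edges.

We also need $w_S=O(nm)$. The own vertices of a child start a phase with load $-\kappa_{S'}$, and $\beta_{S'}>0$ implies $\kappa_{S'}=0$. All costs are at most $m$, so after time $m$ at most one cluster is active. Summing over descendants gives $0\le t(S)=O(nm)$, and hence $\kappa_S=O(nm)$. Finally, $\tau_S\le m+\max_{S'}\kappa_{S'}$. Thus $\sigma\sum_S(w_S+L(S))=O(\varepsilon m)$.

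### A. Bound on the cost of the tree

**Proposition V.1:** For every $S\in\mathcal S\cup\{\top\}$,
$$\lambda_S(x)\ge\eta_SL(S)-\sum_{S'\subsetneq S}f_{S'}g(S')-\sigma\sum_{S'\subseteq S}w_{S'}.$$

*Proof:* An active cluster with an own vertex has $x(\delta(C))\ge2\eta_S$. Any other active cluster spends the budget of a child $S'\subseteq C$, and has $x(\delta(C))\ge2\eta_{S'}=2\eta_S-2f_{S'}$. Hence
$$\sum_Cy_C\,x(\delta(C))\ge2\eta_S\,y(S)-2\sum_{\text{children}}f_{S'}\beta_{S'}.$$
Add the inductive bounds for the children, and subtract $w_Sx(\delta(S))\le w_S(2\eta_S+\sigma)$. The claim follows from (6) and $L(S')+2\beta_{S'}=g(S')$. ∎

For a kept set $S$, let $\Gamma(S)$ be the sum of $g$ over the out sets inside $S$.

**Proposition V.2:** Every kept $S$, including $\top$, satisfies $\lambda_S(F)\le L(S)-\Gamma(S)$. Moreover, for each tree $F_{uv}$ of step v,
$$c(F_{uv})+\sum g(S')\le L(S)-\ell_S(u)-\ell_S(v),\tag{8}$$
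where $S'$ runs over the maximal members of $\mathcal S$ in $S$ that $F_{uv}$ avoids.

*Proof:* Let $y'(S)$ be the active time of the clusters of phase $S$ that meet $F$. The missed children form a union of dead clusters avoided by $F$. So their budgets are spent entirely by clusters avoiding $F$, and these clusters spend nothing else. Bypassed children have no budget. Thus $y'(S)=y(S)-\sum_{\text{out children}}\beta_{S'}$, and (6) becomes
$$\sum_{\text{kept children}}L(S')+2y'(S)=L(S)+2w_S-\sum_{\text{out children}}g(S').\tag{9}$$

At any time in phase $S$, the edges of $F$ inside $S$ form a tree on the clusters that meet $F$. The dead ones have $d_F\ge2$. If $j$ of these clusters are active, their degrees therefore sum to at most $2j+d_F(S)-2$. For $S=\top$ the bound is $2j$, because of the cluster of $r$. Integrating over time gives
$$\sum_Cy_C\,d_F(C)\le2y'(S)+\tau_S(d_F(S)-2).$$
An out child has $\lambda_{S'}(F)\le0$, by (7) and the definition of bypassed. Induction and (9) now give
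$$\lambda_S(F)\le L(S)-\Gamma(S)-\kappa_S(d_F(S)-2).$$
If $\kappa_S>0$, then $S$ is a dead cluster of its parent's phase, so $d_F(S)\ge2$. This proves the first claim.

The same induction applies to $F_{uv}$ with its two formal edges, with the maximal avoided sets as the out sets. Equality in (7) then gives (8). ∎

### B. Bound on the cost of the parity correction

The vector $x/2$ may put less than one unit on an odd cut. As in [1], we make up the difference with copies of tree edges.

For $\omega\in(0,1]$, call a kept vertex $v$ *high* if $\eta_v\ge\omega$, and call a kept set $S$ *low* if $\eta_S<\omega$. Scan the recorded edges in order. Accept an edge unless both clusters that it merged contain a high vertex.

By induction, a cluster without a high vertex is a single accepted tree. In any other cluster, each accepted tree has exactly one high vertex. So every vertex of $F$ has an accepted path to a high vertex. This path lies in $F$, since both of its ends do.

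Let $I_\omega\subseteq F$ be the symmetric difference of these paths over the odd vertices of $F$. In the multigraph $F+I_\omega$, only high vertices can have odd degree.

**Proposition V.3:** For $\omega$ uniform in $(0,1]$,
$$c(F)+\mathbb E\,c(I_\omega)\le L(\top)-\Gamma(\top)+\sum_{\text{kept }S\in\mathcal S}f_S\,(g(S)-\Gamma(S)).$$

*Proof:* Fix $\omega$, and write $I=I_\omega$ and $H=F+I$. We prove by induction that every kept $S$ satisfies
$$\lambda_S(H)\le2(L(S)-\Gamma(S))\qquad\text{if $S$ is low},\tag{10}$$
$$\lambda_S(H)\le L(S)-\Gamma(S)+\sum_{S'}(g(S')-\Gamma(S'))\qquad\text{otherwise},\tag{11}$$
where $S'$ runs over the maximal low sets in $S$. A kept set $S'$ is maximal low with probability $f_{S'}$. So (11) for $\top$ proves the proposition.

An out child has $\lambda_{S'}(H)\le0$. Indeed, the vertices of a bypass are not high, so $I$ contains all or none of the path and its two leaving edges.

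Fix a time in phase $S$. Let $j$ be the number of active clusters meeting $F$, and let $j'$ of them have no high vertex. Let $j''$ be the number of dead clusters that have no high vertex and satisfy $d_I\ge1$. Each of the latter has $d_H\ge4$, because $d_H$ is even and $d_F\ge2$.

The edges of $I$ between clusters of this phase form a forest on the clusters. No tree of this forest contains two clusters with high vertices, since the last recorded edge on the path between them would have been rejected. So the forest has at most $j'+j''$ edges, and at most $j'+j''-1$ if $S$ is low.

Add these edges to the degree count of Proposition V.2. The active clusters then have total $H$-degree at most $2j+2j'+d_H(S)-2$. The bound is smaller by 2 if $S$ is low, and it is $2j+2j'$ for $\top$.

Suppose $S$ is not low. The clusters counted by $j'$ spend only the budgets of low children, so
$$\sum_Cy_C\,d_H(C)\le2y'(S)+2\sum_{\text{low children}}\beta_{S'}+\tau_S(d_H(S)-2).$$
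For a low child, (10) gives
$$\lambda_{S'}(H)+2\beta_{S'}\le(L(S')-\Gamma(S'))+(g(S')-\Gamma(S')).$$
With (9) we obtain (11), up to the term $-\kappa_S(d_H(S)-2)\le0$.

Suppose $S$ is low. Then $j'=j$, and the same calculation gives
$$\lambda_S(H)\le2(L(S)-\Gamma(S))-\kappa_S(d_H(S)-4).$$
Since $d_H(S)$ is even, this proves (10) unless $\kappa_S>0$, $d_F(S)=2$ and $d_I(S)=0$. In that case all vertices of $S$ are even in $H$, so inside $S$ the set $I$ consists of exactly the edges of $F$ off $\Pi_S$. Therefore
$$\lambda_S(H)=2\lambda_S(F)-\bigl(c(\Pi_S)+\ell_S(u)+\ell_S(v)\bigr).$$
The bracket is positive because $S$ is not bypassed. Proposition V.2 gives (10). ∎

Call a member of $\mathcal S$ *inner* if it lies strictly inside an out set. Below, $c(J)$ includes the terms $q_S$.

**Proposition V.4:** The set $J$ can be found in polynomial time, and
$$c(J)\le\tfrac12c(x)+\mathbb E\,c(I_\omega)-\tfrac14\sum_{\text{out}}\eta_Sh(S)+\tfrac12\sum_{\text{inner}}f_Sg(S)+O(\varepsilon m).$$

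*Proof:* Let $W$ consist of the hubs and the odd vertices of $F$. For nonnegative costs, a cheapest $W$-join can be found in polynomial time, and it costs no more than any nonnegative vector with value at least one on every $W$-odd cut [8].

We construct such a vector $p$. Start from $x/2$ and drop the edges inside out sets. Spread each remaining end in an out set equally over its two hubs. Put $1-x(\delta(S))/4\ge0$ on each edge $S^1S^2$, and add $\mathbb E\,\chi^{I_\omega}$ on the original edges. Every hub has degree exactly one in $p$.

A cut separating $S^1$ from $S^2$ contains the edge $S^1S^2$ and half of the other weight at these hubs. So its value is at least one.

Let $U\not\ni r$ be a side of any other $W$-odd cut. It contains an odd number of odd vertices of $F$, and these are kept. Let $\eta$ be the largest $\eta_v$ over the kept vertices of $U$. The part of $p$ coming from $x$ contributes at least $\eta$, by Proposition III.1(ii). For $\omega>\eta$, every original vertex in $U$ is even in $F+I_\omega$, so $I_\omega$ crosses the cut. This contributes at least $1-\eta$.

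Add a large constant to the cost of each edge for every end it has at a hub. A cheapest $W$-join then has degree one at every hub, and so $c(J)\le c(p)$.

It remains to price the moved ends. For an out set $S$, use $2\eta_S\le x(\delta(S))\le2\eta_S+\sigma$, inequality (7) and Proposition V.1:
$$\sum_{uv\in\delta(S),\,u\in S}x_{uv}\,q_S(u)\le c(x[S])-\tfrac12\eta_Sh(S)+\sum_{S'\subsetneq S}f_{S'}g(S')+\sigma\Bigl(L(S)+\sum_{S'\subseteq S}w_{S'}\Bigr).$$
Halving and summing over the out sets gives the claim. ∎

**Proposition V.5:** Step v yields an $R^+$-cover of cost at most $c(F)+c(J)+\sum_{\text{out}}h(S)$.

*Proof:* Both ways of serving $S$ reach all its vertices and restore even degrees at $u$ and $v$. By (8) and $g\ge h/2$, their average cost is at most
$$\tfrac12h(S)+c(F_{uv})+\tfrac12\sum h(S')\le h(S)+q_S(u)+q_S(v).$$
So it suffices to show that we pay at most the sum of these averages.

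A component containing neither $r$ nor a depot edge has only vertices of open trees $F_{uv}$. It contains the trees of at least two sets, because an edge with a moved end leaves its out set. Each of these sets saves half of its switching cost relative to its average. The set that we switch instead loses that amount, which is at most the saving of another one.

After the switch, every vertex of that set lies in a cover. So every vertex that was connected to the set reaches a depot edge. ∎

### C. Proof of the approximation ratio

*Proof of Theorem V.1:* By (7) and Proposition V.1,
$$L(\top)\le c(x)+\sum_Sf_Sg(S)+O(\varepsilon m).$$
Combining this with Propositions V.3–V.5 bounds the cost, up to $O(\varepsilon m)$, by
$$\tfrac32c(x)+\sum_Sf_Sg(S)+\sum_{\text{kept}}f_S(g(S)-\Gamma(S))+\tfrac12\sum_{\text{inner}}f_Sg(S)+\sum_{\text{out}}\Bigl(h(S)-g(S)-\tfrac14\eta_Sh(S)\Bigr).$$
The last summand equals $\frac12z_Sh(S)\le z_Sg(S)$. All proper ancestors of an out set are kept, so
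$$\sum_{\text{out}}z_Sg(S)=\sum_{\text{out}}f_Sg(S)+\sum_{\text{kept}}f_S\Gamma(S).$$
Hence the cost is at most $\frac32c(x)+2\sum_Sf_Sg(S)+O(\varepsilon m)$, which is the stated bound. ∎

*Proof of Theorem IV.1:* Put $Z=\sum z_Sf_Sh(S)$, and consider step vi. The vector $x/(1-\zeta)$ has value at least 2 on every cut separating two vertices of the tour. By the parsimonious property [9], the subtour relaxation on these vertices has optimum at most $c(x)/(1-\zeta)$. The deterministic polynomial-time algorithm of [12] returns a tour of cost at most $3/2-\varepsilon_0$ times that optimum. This is at most $(3/2-\varepsilon_0/2)\,c(x)$.

For $\omega$ uniform in $[\zeta/2,\zeta]$, the cover of $S$ is used with probability at most $2f_S/\zeta$, and only if $z_S>\zeta/2$. So for some $\omega$ the covers cost at most $4Z/\zeta^2=36Z/\varepsilon_0^2$.

If $Z\le\varepsilon_0^3C_{lp}/144$, step vi costs at most $(3/2-\varepsilon_0/4)\,C_{lp}$. Otherwise we use Theorem V.1. In either case the piece costs at most
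$$\alpha\,C_{lp}+O(\varepsilon m),\qquad\alpha=\tfrac32-\varepsilon_0^3/288.$$
Without step vi the same bound holds with $\alpha=3/2$.

Now sum over the pieces, using Propositions III.1(iv), II.2 and II.1. The best decomposition gives a cover of cost at most $\alpha\operatorname{opt}(P)+O(\varepsilon)M$. Lemma II.1 finishes the proof, since $\varepsilon_0^3/288>3\cdot10^{-111}$. ∎

## VI. APPENDIX

### A. Decomposition into pieces

Embed $P$ isometrically in $\ell_\infty^n$, and draw edges as segments. Let $\Phi(t)$ be the infimum of the total diameter of a finite family of sets, each of diameter at most $t$, that covers the drawing of a fixed minimum spanning tree of $P$. The function $\Phi$ is nonincreasing, and $0\le\Phi\le M$.

**Lemma VI.1:** Suppose the points of $N\subseteq P$ are pairwise more than $t$ apart and lie within distance $\rho\ge t$ of a nonempty set $R$. Then
$$t|N|/4\le\Phi(t/4)-\Phi(3\rho)+3\rho|R|.$$

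*Proof:* We may assume $|N|\ge2$. Take a covering by sets of diameter at most $t/4$. For $v\in N$, the tree runs from $v$ out of $B(v,t/4)$. So the sets meeting this ball have total diameter at least $t/4$. They lie in $B(v,t/2)$, so no set is counted twice. Replace all these sets by the $|R|$ balls of radius $3\rho/2$ around $R$. The result is a covering by sets of diameter at most $3\rho$. ∎

*Construction.* Put $K=\varepsilon^{-2}$, $Q=\varepsilon^{-3}$ and $b=2^{Q+1}K$. There is one decomposition for each shift $s\in\{0,\dots,Q-1\}$. Let $\Delta_i=2^{s+iQ}$ and $Y_0=P$. We run stages $i=0,1,\dots$, up to the first with $\Delta_i\ge n/\varepsilon$.

At stage $i$, write $\Delta=\Delta_i$. Call $v\in Y_i$ *thick* if $\operatorname{mst}(Y_i\cap B(v,\Delta))>K\Delta$. Choose a maximal set $X_i$ of thick points pairwise more than $4\Delta$ apart. Split $X_i$ into *groups*, the components obtained by linking points at distance at most $13\Delta$. The $6\Delta$-neighbourhoods of different groups are more than $\Delta$ apart.

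For a group $R$ and a radius $\rho$, put
$$A=\{v\in Y_i:\operatorname{dist}(v,R)\le\rho\},\qquad\partial A=\{v\in Y_i:\rho<\operatorname{dist}(v,R)\le\rho+\varepsilon\Delta\}.$$
Among the radii $5\Delta+(3j+1)\varepsilon\Delta$ with $0\le j<1/(3\varepsilon)$, choose one minimizing $\operatorname{mst}(R\cup\partial A)$, and output $(A,R)$. Obtain $Y_{i+1}$ by removing $A\setminus R$ for every group. The last set obtained is $Y_\infty$.

**Lemma VI.2:** Every pair $(A,R)$ that is output is a piece, and $Y_\infty$ is $b$-sparse.

*Proof:* Property i is immediate.

For ii, draw a cheapest forest joining $A$ to $R$. The balls $B(u,2\Delta)$, $u\in R$, are disjoint. Consider a component of the drawing within $B(u,2\Delta)$ that contains a point of $Y_i\cap B(u,\Delta)$. It either contains $u$ or has length at least $\Delta$, so joining it to $u$ at most doubles its length. Since $u$ is thick, the drawing has length at least $K\Delta/4$ in this ball.

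A point of $Y_{i+1}$ is either not thick at stage $i$, or more than $4\Delta_i$ from the rest of $Y_{i+1}$. Hence $\operatorname{mst}(Y\cap B(v,t))\le2K\Delta_i$ whenever $v\in Y\subseteq Y_{i+1}$ and $t\le\Delta_i$. Balls of radius at most 1 contain one point. For larger $t$, use the least scale $\Delta_j\ge t$. This gives (1) for all $Y\subseteq Y_{i+1}$ and $t\le\Delta_i$, which proves iii and the claim about $Y_\infty$. ∎

Put $\varphi_i=\Phi(\varepsilon\Delta_i/4)-\Phi(18\Delta_i)$.

**Lemma VI.3:** Summed over the pieces of stage $i$,
$$\sum\operatorname{mst}(R\cup\partial A)=O(1/\varepsilon)\,(\varphi_i+\Delta_i|X_i|).$$

*Proof:* Fix a group $R$, and let $Y'$ be the points of $Y_i$ at distance in $(5\Delta,6\Delta]$ from $R$. By maximality of $X_i$, none of them is thick. Let $N_1\subseteq N_2$ be maximal subsets of $Y'$ with pairwise distances above $\Delta$ and above $\varepsilon\Delta$ respectively.

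Draw minimum spanning trees of $Y_i\cap B(v,\Delta)$ for all $v\in N_1$. This drawing has length at most $K\Delta|N_1|$ and joins every point of $Y'$ to $N_1$. The bands $\rho-\varepsilon\Delta<\operatorname{dist}(\cdot,R)<\rho+2\varepsilon\Delta$ of the candidate radii are disjoint. So one band contains length at most $3\varepsilon K\Delta|N_1|$.

A component of the drawing within this band that meets $\partial A$ either contains a point of $N_1$ or has length at least $\varepsilon\Delta$. In the second case, join it to $N_2$ at cost at most $\varepsilon\Delta$. Then join $N_2$ to $R$, and connect $R$. This gives a connected set containing $R\cup\partial A$, of length at most
$$6\varepsilon K\Delta|N_1|+6\Delta|N_2|+13\Delta|R|.$$
Sum over the groups, and apply Lemma VI.1 with $\rho=6\Delta$ to the union of the sets $N_1$ and to the union of the sets $N_2$. ∎

*Proof of Proposition II.1:* For part 1, correct the parities in each $R_j$ by a subset of its spanning tree. This costs at most $13\Delta|R_j|=O(\varepsilon m_j)$. The roots of stage $i$ lie in $Y_{i+1}$. So, by downward induction on the stage, every vertex reaches a depot edge.

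For part 2, let $H_0$ be an optimal cover of $P$. At stage $i$ we split a cover $H_i$ of $Y_i$ into a graph for each piece and a cover $H_{i+1}$ of $Y_{i+1}$. Call an edge *long* if its length exceeds $\varepsilon\Delta$, and let $n_i$ be the number of long edges. For each piece $(A,R)$, do the following.

- Give the piece every edge that is not long and has an end in $A$. Its other end lies in $A\cup\partial A$.
- For each end $v\in A$ of a long edge, move that end to the nearest $u\in R$, and give the piece an ordinary edge $vu$.
- If the piece received a depot edge, make one such edge ordinary, and put a depot loop at a root nearest to it in $H_{i+1}$. This costs $O(\Delta)$.
- Add a minimum spanning tree of $R\cup\partial A$ both to the graph of the piece and to $H_{i+1}$. In each graph, add a subset of this tree that makes all degrees in $R\cup\partial A$ even.

The last step is possible because the odd vertices of the graph of the piece lie in $R\cup\partial A$, and within this set the two graphs have the same odd vertices.

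Each component of the graph of the piece meets the added tree or is a whole component of $H_i$ with its depot edge. After shortcutting $\partial A$, this graph is an $R$-cover of $A$. Also $H_{i+1}$ is a cover: in a path of $H_i$ to a depot edge, the added trees replace the parts given to pieces, and the loop replaces a depot edge given to a piece.

By Lemma VI.3, stage $i$ raises the total cost by
$$O(\Delta_in_i)+O(1/\varepsilon)(\varphi_i+\Delta_i|X_i|).\tag{12}$$

The edges added at stage $i$ have length at most $13\Delta_i$, so they are never long later. Before stage $i$, an edge of $H_0$ gains length at most $12\sum_{j<i}\Delta_j\le\varepsilon\Delta_i/2$. If its original length is $l$, it can therefore be long only when $\Delta_i<2l/\varepsilon$. Summing a geometric series shows that the average of $\sum_i\Delta_in_i$ over the $Q$ shifts is $O(c(H_0)/(\varepsilon Q))$. By telescoping, the average of $\sum_i\varphi_i$ is $O(M\log(1/\varepsilon)/Q)$.

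Apply the same splitting also to a doubled minimum spanning tree of $P$. The graphs $H_i$ then stay connected, so the graph of each piece joins $A_j$ to $R_j$ and costs at least $m_j$.

Choose a shift for which $\sum\varphi_i$ and both sums $\sum\Delta_in_i$ are $O(\varepsilon^2M)$. Put $X=\sum_i\Delta_i|X_i|$. The second splitting and property ii of a piece give
$$\frac{X}{4\varepsilon^2}\le\sum_jm_j\le2M+O(\varepsilon M)+O(X/\varepsilon).$$
For small $\varepsilon$, this implies $X=O(\varepsilon^2M)$ and $\sum m_j=O(M)$. For the first splitting, (12) then sums to $O(\varepsilon M)$, which proves part 2. ∎

### B. Sparse sets

*Proof of Proposition II.2:* Let $N_0=A$, and let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances above $2^j$. We need only $O_\varepsilon(\log n)$ levels. Join $u$ and $v$ in $G$ if for some $j$ both lie in $N_j$ and $c_{uv}\le2^{j+1}/\varepsilon$.

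For part 1, take an edge $uv$ of an $R$-cover, and let $j\ge0$ be least with $c_{uv}\le2^j/\varepsilon$. If $j=0$, keep the edge. Otherwise climb from $u$ through nearest points of $N_1,\dots,N_j$ to a point $u'$, and likewise from $v$ to $v'$. Each climb is a walk in $G$ of length at most $2^{j+1}$, and $u',v'$ are equal or adjacent.

Replace $uv$ by the two walks and an edge $u'v'$ of the same kind as $uv$. This keeps an $R$-cover and adds at most $2^{j+3}\le16\varepsilon c_{uv}$.

For part 2, we show that $G[Y]$ has logarithmic treewidth. By sparsity, $Y\cap B(v,t)$ has at most $1+2b't/t'$ points pairwise more than $t'$ apart. So $Y\cap B(v,2t)$ is covered by $C=1+8b'$ balls of radius $t/2$ centred in $Y$.

Let $W\subseteq Y$ with $|W|>2C$. Choose a smallest ball $B(v,t)$, $v\in Y$, with at least $|W|/(2C)$ points of $W$. Then $B(v,2t)$ has fewer than $|W|/2$ of them. Pick $\rho$ uniformly in $[t,2t]$. For every level $j$, remove the points $u\in Y\cap N_j$ with $\rho-2^{j+1}/\varepsilon<c_{uv}\le\rho$. The expected number removed at one level is at most
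$$(1+4b't/2^j)\,\min\{1,\ 2^{j+1}/(\varepsilon t)\}\le1+8b'/\varepsilon.$$
So for some $\rho$, a set of $O_{\varepsilon,b'}(\log n)$ vertices separates $B(v,\rho)$ from its complement in $G[Y]$. Each side has at most $(1-1/(2C))|W|$ points of $W$. The usual recursion, with $W$ the current boundary, builds a tree decomposition of width $\mathrm{tw}=O_{\varepsilon,b'}(\log n)$ in polynomial time.

A cheapest cover uses each edge at most twice. Add a formal vertex $*$ to every bag, and let each depot edge also connect its ends to $*$ without changing their degrees. A cover is then an even multigraph that connects $Y\cup\{*\}$. For each bag and each vector of degree parities, dynamic programming stores the partitions of the bag induced by partial solutions, together with their costs.

Bodlaender et al. [4] show that any set of weighted partitions of $q$ elements can be reduced to at most $2^{q-1}$ members, in time $2^{O(q)}$ times a polynomial in its size. The reduction preserves, for every partition, the least weight of a member whose join with it is a single block. Applying it after every step gives the exact optimum in time $2^{O(\mathrm{tw})}$ times a polynomial in the input size, which is polynomial. ∎
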